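\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Fully mixed equilibria in stochastic games:\\ growth rate, exact counts, and saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many interior stationary points gradient play can have in a discounted stochastic game (SG). These points are the fully mixed Nash equilibria (NEs), and we count the regular ones. For one-shot games the maximum is the McKelvey--McLennan number $D$, so $S$ unrelated states give $D^S$. We show that the maximum over SGs with $S$ states is $\kappa^{S-o(S)}$ for an explicit integer or real constant $\kappa>D$, for any number of agents and any discount factor in $(0,1)$. For three agents with two actions each, $D=2$ and $\kappa=40$. For two agents we find the exact maximum for every $S$. We then consider Markov potential games, whose fully mixed NEs are saddle points of the total potential. Their growth rate is always strictly below $\kappa$. The sharp bound is $1$ for two agents and $2^S$ for three agents with two actions, whereas three agents with more actions can exceed $D^S$.
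\end{abstract}

\section{Introduction}

Policy gradient methods are a standard tool in multi-agent reinforcement learning, and their behavior is shaped by their stationary points. Zhang, Ren and Li \cite{ZRL} showed that in a stochastic game (SG) with directly parameterized policies, the stationary points of gradient play are exactly the Nash equilibria (NEs). They examined two kinds of NEs closely. Strict NEs attract gradient play locally. Fully mixed NEs, in a Markov potential game (MPG) with nonconstant potential, are saddle points of the total potential. In a coordination game with four states they found thirteen strict NEs and exhibited one fully mixed NE.

These results describe the landscape near a fully mixed NE, and leave open how many such points there are. For one-shot games, McKelvey and McLennan \cite{MM} found the sharp bound $D$ on the number of regular fully mixed NEs. In particular, a two-agent game has at most one. If the transitions of an SG ignore the actions, its $S$ states are separate one-shot games and the sharp bound is $D^S$. We ask two questions: 1) How many more fully mixed NEs can there be when actions move the state? 2) Does the same increase occur for the saddle points of an MPG?

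\medskip
\noindent\textbf{Contributions.} Our main result determines the exponential growth rate $\kappa$ of the maximal number of regular fully mixed NEs, for all numbers of agents and actions (Theorem~\ref{thm:rate}). When each of $n$ agents has $m$ actions, $\kappa$ has a simple description. Give each agent a suit of distinct cards, and count the ways to deal $m-1$ cards to every agent so that nobody receives a card of its own suit. With $m-1$ cards per suit, the count is $D$. With one more card per suit, it is $\kappa$. Table~\ref{tab:rates} lists some values. The upper bound is a B\'ezout count. The substance of the theorem is the lower bound, where the solutions must be real, must be policies, and must come from one transition kernel shared by all agents. For two agents we also obtain the exact maximum, $(m^S-(m-1)^S)^2$ (Theorem~\ref{thm:two}).

For MPGs we bound the growth rate by a number $\Delta<\kappa$ (Theorem~\ref{thm:mpg-upper}). With two agents, or three agents with two actions each, control of the state does not raise the maximal number of saddle points at all (Theorem~\ref{thm:mpg-sharp}). With three agents and more actions it can (Proposition~\ref{prop:more}).

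\begin{table}[htbp]
\centering
\begin{tabular}{|c|c||c|c|c|}
\hline
agents & actions & one-shot count $D$ & MPG rate & SG rate $\kappa$\\
\hline\hline
$2$ & $m$ & $1$ & $1$ & $m^2$\\
$3$ & $2$ & $2$ & $2$ & $40$\\
$4$ & $2$ & $9$ & $\le 24$ & $576$\\
$3$ & $3$ & $10$ & $\le 36$ & $783$\\
\hline
\end{tabular}
\caption{Growth per state of the maximal number of regular fully mixed NEs.}
\label{tab:rates}
\end{table}

\noindent\textbf{Comparison to other works on counting NEs:}
The closest work is \cite{MM}, which treats one state. We borrow from it the use of products of generic affine forms to make all solutions of a system real. Later work on one-shot games studies the combinatorics of $D$ \cite{Vidunas} and the number of complex solutions for network games \cite{HWW}. Polynomial capacity \cite{Gurvits}, which we use to define $\kappa$, also appears in \cite{HWW}.

For generic SGs, the set of stationary equilibria is known to be finite, odd and regular \cite{HL,HP,DE}. We are not aware of a sharp bound on the number of fully mixed NEs once there is more than one state. The determinantal equations in our two-agent upper bound are those that Attia and Oliu-Barton \cite{AO} use for the value of a zero-sum SG. B\'ezout's theorem applied to them gives $m^{2S}$, and does not say how many solutions can be policies. Using continuation values to keep an agent indifferent is familiar from repeated games \cite{EV}. Finally, \cite{Giannou,Geng} study the stability of equilibria under learning in SGs, which is complementary to counting them.

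\section{Problem setting and preliminaries}

We use the model of \cite{ZRL}. There are $n\ge2$ agents and a state space $\cS$ of size $S$. Agent $i$ has an action set $\cA_i$ of size $m_i\ge2$, and we put $k_i:=m_i-1$. We call $(m_1,\dots,m_n)$ the \emph{format}. The game has transitions $P(s'|s,a)$, rewards $r_i(s,a)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. We allow arbitrary real rewards, since a positive affine rescaling into $[0,1]$ changes nothing below.

At state $s$, agent $i$ plays $a_i$ with probability $\theta_{s,a_i}$, independently of the others. Write $V_i^\theta$ for its discounted value function, $J_i(\theta)=\sum_s\rho(s)V_i^\theta(s)$ for its total reward, and $d_\theta$ for the discounted state visitation distribution. A policy $\theta$ is an NE if no agent can increase $J_i$ by changing only $\theta_i$. It is a strict NE if every such change lowers $J_i$. It is \emph{fully mixed} if all its entries are positive. As in \cite{ZRL}, we assume the following, which holds whenever $\rho$ has full support. In all our constructions $\rho$ is uniform.

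\begin{assump}\label{ass}
$d_\theta(s)>0$ for all $s$ and $\theta$.
\end{assump}

\noindent\textbf{Affine coordinates:} Identify the actions of agent $i$ with the vertices $\xi_i(a_i)$ of a full-dimensional simplex $Z_i\subset\bR^{k_i}$, and set $z_{i,s}:=\sum_{a_i}\theta_{s,a_i}\xi_i(a_i)$. A policy is fully mixed exactly when each $z_{i,s}$ is interior to $Z_i$. Write $z_s:=(z_{1,s},\dots,z_{n,s})$ and $Z:=\prod_iZ_i$.

A function of $z=(z_1,\dots,z_n)$ is \emph{multi-affine} if it is affine in each $z_i$. Taking expectations under independent actions identifies functions of the joint action with multi-affine functions. We may therefore specify a game by multi-affine $r_i(s,z)$ and $P(s'|s,z)$, provided that $P(\cdot|s,z)$ is a probability vector for $z\in Z$.

\begin{defi}\label{def:regular}(Regular NE)
A fully mixed NE is \emph{regular} if the gradient play field $(\nabla_{z_{i,s}}J_i)_{i,s}$ has a nonsingular Jacobian there. For a fixed format and discount factor, $\cN(S)$ denotes the largest number of regular fully mixed NEs of an SG with $S$ states.
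\end{defi}

Regularity does not depend on the choice of simplices. For $V_i\in\bR^{\cS}$, expand the Bellman residual of agent $i$ in its own coordinates $z_i^1,\dots,z_i^{k_i}$, with $z_i^0:=1$:
\begin{equation}\label{eq:residual}
r_i(s,z)+\gamma\sum_{s'}P(s'|s,z)V_i(s')-V_i(s)=\sum_{l=0}^{k_i}z_i^l\,E_{i,s,l}(z_{-i},V_i).
\end{equation}
The \emph{indifference system} is the square polynomial system
\begin{equation}\label{eq:system}
E_{i,s,l}(z_{-i,s},V_i)=0,\qquad 1\le i\le n,\quad s\in\cS,\quad 0\le l\le k_i,
\end{equation}
in the unknowns $(z_{i,s})$ and $(V_i)$. It says that every action is optimal in the averaged MDP of \cite{ZRL}. We call a solution of a square system \emph{nonsingular} if the Jacobian there is invertible.

\begin{lemma}\label{lem:system}
A fully mixed policy $\theta$ is an NE if and only if \eqref{eq:system} holds for some $V$, and then $V_i=V_i^\theta$. The NE is regular if and only if this solution is nonsingular.
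\end{lemma}
\begin{proof}
Replace the equation with $l=0$ by the vanishing of \eqref{eq:residual} at $z=z_s$. This row operation preserves solutions and their nonsingularity. The new equations are the policy evaluation equations. Their derivative in $V$ is invertible, and their unique solution is $V_i=V_i^\theta$. By the policy gradient formula \cite[Lemma 3]{ZRL},
\begin{equation}\label{eq:gradient}
\frac{\partial J_i}{\partial z_{i,s}^l}=\frac{d_\theta(s)}{1-\gamma}\,E_{i,s,l}(z_{-i,s},V_i^\theta),\qquad l\ge1.
\end{equation}
Eliminating $V$ thus leaves the gradient play field, up to smooth positive factors. The interior zeros of this field are the fully mixed NEs, because first-order stationary policies and NEs coincide under Assumption~\ref{ass} \cite[Theorem 1]{ZRL}. The last claim follows by taking the Schur complement.
\end{proof}

\begin{rmk}
Adding a multiple of $z_i^l$ to $r_i(s,\cdot)$ shifts one equation of \eqref{eq:system} by a constant. By Sard's theorem, for every $P$ and almost every $r$, all fully mixed NEs are regular. Regular NEs also survive small perturbations of $(P,r)$. Hence $\cN(S)$ is attained on an open set of games, including games in which every transition has positive probability.
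\end{rmk}

\section{Fully mixed NEs of general stochastic games}

\subsection{The growth rate}

Let $[y^k]$ extract the coefficient of $y_1^{k_1}\cdots y_n^{k_n}$. The McKelvey--McLennan number is
\[
D=D(k):=[y^k]\prod_{i=1}^n\Big(\sum_{j\ne i}y_j\Big)^{k_i}.
\]
It is positive exactly when the format is \emph{balanced}, meaning that $k_i\le\sum_{j\ne i}k_j$ for every $i$. To account for the value functions, we add one variable $h_i$ per agent and define
\begin{equation}\label{eq:F}
F(h):=[y^k]\prod_{i=1}^n\Big(h_i+\sum_{j\ne i}y_j\Big)^{m_i},
\end{equation}
\[
c_S:=[h_1^S\cdots h_n^S]\,F(h)^S,\qquad
\kappa:=\inf_{h_1,\dots,h_n>0}\frac{F(h)}{h_1\cdots h_n}.
\]
The polynomial $F$ is homogeneous of degree $n$ and has nonnegative coefficients. Consequently
\begin{equation}\label{eq:c1}
c_S\le\kappa^S,\qquad \kappa\ge c_1=m_1\cdots m_n\,D .
\end{equation}
If all $m_i$ are equal, then $u\mapsto\log F(e^{u_1},\dots,e^{u_n})-\sum_iu_i$ is convex, symmetric, and constant along $\one$. In that case $\kappa=F(1,\dots,1)$, which is the number of deals described in the introduction.

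\begin{theorem}\label{thm:rate}(Growth rate)
Fix a format and any $\gamma\in(0,1)$. If the format is not balanced, then $\cN(S)=0$ for all $S$. If it is balanced, then
\[
\cN(S)\le c_S\le\kappa^S\quad\text{for all }S,\qquad\text{and}\qquad\lim_{S\to\infty}\cN(S)^{1/S}=\kappa .
\]
\end{theorem}

\noindent\textbf{Proof Sketch:} The number $c_S$ is the multihomogeneous B\'ezout number of \eqref{eq:system}. It would be attained by real solutions if each equation were a generic product of affine forms. Three things prevent this: the agents share $P$, the entries of $P$ are nonnegative, and the term $-V_i(s)$ is prescribed.

We place clusters of states on an $n$-dimensional grid and let the rewards of agent $i$ grow geometrically in direction $i$. To leading order, agent $i$ then cares only about transitions in direction $i$. This gives each agent a transition kernel of its own, and makes $-V_i(s)$ negligible. One more state per cluster cancels the constant that is added to make probabilities nonnegative, and a boundary layer closes the system. These auxiliary states form a vanishing fraction of $\cS$. The full proof is in Appendix~\ref{app:rate}.

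\begin{rmk}
A monomial $h^t$ of $F$ describes a state at which $t_i$ of agent $i$'s equations determine its values, while the other $m_i-t_i$ determine the policies of its opponents. The case $t=\one$ contributes $c_1=m_1\cdots m_nD$. With three or more agents, an agent can have $t_i>1$ at some states and $t_i=0$ at others. For format $(2,2,2)$ we have $F=16h_1h_2h_3+4\sum_{i\ne j}h_i^2h_j$, and these trades between states raise the rate from $16$ to $40$.
\end{rmk}

\subsection{The exact count for two agents}

For two agents, a balanced format has $m_1=m_2$.

\begin{theorem}\label{thm:two}(Two agents, proof in Appendix~\ref{app:two})
For format $(m,m)$, every $\gamma\in(0,1)$ and every $S\ge1$,
\[
\cN(S)=\big(m^S-(m-1)^S\big)^2 .
\]
The maximum is attained by symmetric games with state-independent rewards, and the transitions can be taken arbitrarily close to uniform.
\end{theorem}

For $S=1$ the formula gives the classical bound of one. In the extremal games the state is only a noisy public signal of past play, as in the multi-stage prisoner's dilemma of \cite{ZRL}.

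\section{Fully mixed NEs of Markov potential games}

Following \cite{ZRL}, an SG is an MPG if there is a function $\phi(s,a)$ with the following property: from every initial state, a unilateral change of $\theta_i$ changes $V_i^\theta$ by the same amount as the discounted sum $V_\phi^\theta$ of $\phi$. Gradient play then follows the gradient of the total potential $\Phi(\theta)=\sum_s\rho(s)V_\phi^\theta(s)$. An MPG has the same NEs and the same regular NEs as the game with $r_i=\phi$ for all $i$, so we work with that game. For $V\in\bR^{\cS}$ define
\[
T_s^V(z):=\phi(s,z)+\gamma\sum_{s'}P(s'|s,z)V(s')-V(s).
\]
A \emph{critical zero} of a function is a point where both it and its gradient vanish. It is \emph{nondegenerate} if the Hessian there is invertible.

\begin{lemma}\label{lem:mpg}
A fully mixed policy of an MPG is an NE if and only if, for some $V$, each $z_s$ is a critical zero of $T_s^V$. In that case $V=V_\phi^\theta$, and the NE is regular if and only if all these critical zeros are nondegenerate.
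\end{lemma}
\begin{proof}
Only the last claim goes beyond Lemma~\ref{lem:system}. Differentiate the identities $T_s^{V_\phi^\theta}(z_s)=0$ at the NE. This gives $(\gamma P^\theta-I)\,dV_\phi^\theta=0$, where $P^\theta$ is the state transition matrix, so $dV_\phi^\theta=0$. By \eqref{eq:gradient}, the Hessian of $\Phi$ is then block diagonal, with blocks $\frac{d_\theta(s)}{1-\gamma}\nabla^2T_s^V(z_s)$.
\end{proof}

\subsection{An exponential gap}

For a balanced format, define $\Delta:=\sum_{0\le l\le k}D(l)\,D(k-l)$, where $l$ runs over integer vectors.

\begin{theorem}\label{thm:mpg-upper}(Proof in Appendix~\ref{app:mpg-upper})
In every balanced format, an MPG with $S$ states has at most $\Delta^S$ regular fully mixed NEs, and $\Delta<\kappa$.
\end{theorem}

\subsection{When states create no saddle points}

Theorem~\ref{thm:mpg-upper} counts complex solutions. In the smallest formats, the nonnegativity of probabilities gives better bounds, and these are sharp.

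\begin{theorem}\label{thm:mpg-sharp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item In a two-agent MPG, the fully mixed NEs form a convex set. Hence a regular fully mixed NE is the only fully mixed NE. Moreover, a fully mixed NE $\theta^*$ satisfies $\Phi(\theta^*)\le\Phi(\theta)$ for every NE $\theta$, with strict inequality if $\theta$ is strict.
\item In format $(2,2,2)$, the largest number of regular fully mixed NEs of an MPG with $S$ states is $2^S$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\theta^*$ have value $V^*$. The function $T_s^{V^*}$ vanishes as soon as one agent plays its part of $\theta^*$. Hence $(\theta_1^*,\theta_2)$ and $(\theta_1,\theta_2^*)$ have value $V^*$ for all $\theta_1,\theta_2$. If $\theta$ is an NE, then
\[
\Phi(\theta)\ge\Phi(\theta_1^*,\theta_2)=\Phi(\theta^*).
\]
A strict NE is deterministic \cite[Lemma 5]{ZRL}, so $\theta_1\ne\theta_1^*$ and the inequality is strict.

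If $\theta$ is another fully mixed NE, the same argument applied to $\theta$ shows that its value is that of $(\theta_1^*,\theta_2)$, namely $V^*$. For fixed $V^*$ and two agents, the equations \eqref{eq:system} are affine in the policy, which gives convexity. A regular NE is isolated, so in that case the convex set is a single point.

(ii) Let $\theta$ be a regular fully mixed NE with value $V$. Fix $s$ and let $p=z_s\in\bR^3$. Then
\[
T_s^V(p+\delta)=\alpha_{12}\delta_1\delta_2+\alpha_{13}\delta_1\delta_3+\alpha_{23}\delta_2\delta_3+\alpha_{123}\delta_1\delta_2\delta_3,
\]
and the Hessian determinant $2\alpha_{12}\alpha_{13}\alpha_{23}$ is nonzero. Let $\sigma_s(\theta)$ be its sign. We show that the vector $\sigma(\theta)\in\{\pm1\}^{\cS}$ determines $\theta$. Let $\theta'$ be a regular fully mixed NE with data $V',p',\alpha'$, and take $\delta=p'-p$.

Suppose first that $V\ne V'$. After exchanging the two NEs if necessary, $V-V'$ has a positive maximum. Take $s$ to be a state where it is attained. Then, throughout $Z$,
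\[
T_s^V-T_s^{V'}\le-(1-\gamma)\big(V(s)-V'(s)\big)<0 .
\]
Consider the point that agrees with $p'$ in coordinates $i,j$ and with $p$ in the third. There $T_s^{V'}=0$ and $T_s^V=\alpha_{ij}\delta_i\delta_j$, so $\alpha_{ij}\delta_i\delta_j<0$. Multiplying over the three pairs gives $\alpha_{12}\alpha_{13}\alpha_{23}(\delta_1\delta_2\delta_3)^2<0$, so $\sigma_s(\theta)=-1$. Exchanging $p$ and $p'$ in the choice of points gives $\alpha'_{ij}\delta_i\delta_j>0$, so $\sigma_s(\theta')=+1$.

Suppose now that $V=V'$. At every state, the same points give $\alpha_{ij}\delta_i\delta_j=0$ for all pairs, so $\delta$ is supported on one coordinate $i$. For $j\ne i$ we get $0=\partial_jT_s^V(p')=\alpha_{ij}\delta_i$. Thus $\delta=0$ and $\theta=\theta'$. This proves the bound $2^S$.

For equality, take uniform transitions, $Z=[-2,2]^3$ and $\phi=z_1z_2z_3-z_1-z_2-z_3$. At each state, either of the nondegenerate critical points $\pm(1,1,1)$ may be chosen.
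\end{proof}

In both cases the maximum is $D^S$. One might expect this to hold for all MPGs, but it fails already with three agents.

\begin{prop}\label{prop:more}(Proof in Appendix~\ref{app:more})
Let $M\ge54/\gamma$ be an integer. The format $(M,2,M-1)$ has $D=M-1$. For every $S$, there is an identical-reward game of this format with at least $M^{S-1}$ regular fully mixed NEs.
\end{prop}

\section{Examples}

\subsection{Game 1: chicken with a noisy signal}

Take two states, $\gamma=1/2$, and the state-independent rewards in Table~\ref{tab:chicken}. The state stays unchanged with probability $3/4$ if the two actions agree, and with probability $1/4$ otherwise.

\begin{table}[htbp]
\centering
\begin{tabular}{|c||c|c|}
\hline
 & $a_2=1$ & $a_2=2$\\
\hline\hline
$a_1=1$ & $(31,31)$ & $(1,34)$\\
\hline
$a_1=2$ & $(34,1)$ & $(0,0)$\\
\hline
\end{tabular}
\caption{Rewards of Game 1.}
\label{tab:chicken}
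\end{table}

The one-shot game has a single fully mixed NE, in which action $1$ has probability $1/4$. In the SG, an agent is indifferent at both states exactly when its opponent's probabilities of action $1$ at the two states are
\[
\Big(\frac14,\frac14\Big),\qquad\Big(\frac{5+\sqrt3}8,\frac{5-\sqrt3}8\Big),\qquad\text{or}\qquad\Big(\frac{5-\sqrt3}8,\frac{5+\sqrt3}8\Big).
\]
Any pair of these policies is an NE. This gives nine fully mixed NEs, the maximum in Theorem~\ref{thm:two}. Up to an affine rescaling of rewards, this is the game of Appendix~\ref{app:two} with $Z_i=[-2,2]$ and $\varepsilon=1/16$. There \eqref{eq:cycle} reduces to $w_2=-w_1$ and $w_1(w_1^2-3)=0$.

\subsection{Game 2: the coordination game of Zhang, Ren and Li}

Game 2 of \cite{ZRL} is a two-agent identical-reward game with transition noise $\epsilon$, which we take in $(0,1/3)$. Its authors verify that playing action $1$ with probability $\frac{1-3\epsilon}{3(1-2\epsilon)}$ is an NE, whose value is $r(s)$ plus a constant. In probability coordinates, the mixed second derivative of each $T_s^V$ is therefore $3\gamma(1-2\epsilon)^2\ne0$, so this NE is regular. By Theorem~\ref{thm:mpg-sharp}, it is the only fully mixed NE, and every strict NE has a strictly larger total reward.

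\section{Conclusion and Discussion}

When actions move the state, the maximal number of regular fully mixed NEs grows by a factor of $\kappa\ge m_1\cdots m_nD$ per state, compared with $D$ for unrelated states. A potential function always lowers this rate. Two questions remain open. First, for $n\ge3$ we have determined the growth rate of $\cN(S)$ but not its exact value. Second, we do not know the growth rate for MPGs outside the formats of Theorem~\ref{thm:mpg-sharp}. Our construction for Theorem~\ref{thm:rate} uses rewards of very different sizes, so it would also be interesting to count fully mixed NEs in randomly drawn games.

\begin{thebibliography}{99}
\bibitem{ZRL} R. Zhang, Z. Ren, and N. Li, ``Gradient play in stochastic games: stationary points, convergence, and sample complexity,'' arXiv:2106.00198.
\bibitem{MM} R. D. McKelvey and A. McLennan, ``The maximal number of regular totally mixed Nash equilibria,'' \emph{J. Econom. Theory}, vol. 72, 1997.
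\bibitem{Vidunas} R. Vidunas, ``Counting derangements and Nash equilibria,'' \emph{Ann. Comb.}, vol. 21, 2017.
\bibitem{HWW} H. Hu, J. Wang, and M. Wang, ``Algebraic degree of network games: balanced factors and strategy scaling,'' arXiv:2604.17741.
\bibitem{Gurvits} L. Gurvits, ``Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all,'' \emph{Electron. J. Combin.}, vol. 15, 2008.
\bibitem{HL} H. Haller and R. Lagunoff, ``Genericity and Markovian behavior in stochastic games,'' \emph{Econometrica}, vol. 68, 2000.
\bibitem{HP} P. J.-J. Herings and R. Peeters, ``Stationary equilibria in stochastic games: structure, selection, and computation,'' \emph{J. Econom. Theory}, vol. 118, 2004.
\bibitem{DE} U. Doraszelski and J. F. Escobar, ``A theory of regular Markov perfect equilibria in dynamic stochastic games: genericity, stability, and purification,'' \emph{Theoretical Economics}, vol. 5, 2010.
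\bibitem{AO} L. Attia and M. Oliu-Barton, ``Shapley--Snow kernels, multiparameter eigenvalue problems and stochastic games,'' arXiv:1810.08798.
\bibitem{EV} J. C. Ely and J. V\"alim\"aki, ``A robust folk theorem for the prisoner's dilemma,'' \emph{J. Econom. Theory}, vol. 102, 2002.
\bibitem{Giannou} A. Giannou, K. Lotidis, P. Mertikopoulos, and E.-V. Vlatakis-Gkaragkounis, ``On the convergence of policy gradient methods to Nash equilibria in general stochastic games,'' arXiv:2210.08857.
\bibitem{Geng} Y. Geng \emph{et al.}, ``Exploration stabilizes learning dynamics and promotes cooperation in stochastic games,'' arXiv:2601.07142.
\bibitem{MS} A. Morgan and A. Sommese, ``A homotopy for solving general polynomial systems that respects $m$-homogeneous structures,'' \emph{Appl. Math. Comput.}, vol. 24, 1987.
\bibitem{Bernstein} D. N. Bernstein, ``The number of roots of a system of equations,'' \emph{Funct. Anal. Appl.}, vol. 9, 1975.
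\bibitem{GKZ} I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\subsection{The upper bound}

We use the multihomogeneous B\'ezout theorem \cite{MS}. Suppose that the unknowns of a square polynomial system are split into groups of sizes $d_g$, and that equation $e$ has degree at most $\delta_{e,g}$ in group $g$. Then the number of isolated complex solutions is at most the coefficient of $\prod_g\zeta_g^{d_g}$ in $\prod_e\sum_g\delta_{e,g}\zeta_g$.

In \eqref{eq:system}, take the groups $z_{j,s}$ of size $k_j$ and $V_i$ of size $S$. Each of the $m_i$ equations indexed by $(i,s)$ is affine in $V_i$ and in each $z_{j,s}$ with $j\ne i$, and involves no other group. The bound is the coefficient of $\prod_ih_i^S\prod_{j,s}y_{j,s}^{k_j}$ in
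\[
\prod_s\prod_i\Big(h_i+\sum_{j\ne i}y_{j,s}\Big)^{m_i},
\]
which is $c_S$. By Lemma~\ref{lem:system}, $\cN(S)\le c_S$.

If $k_i>\sum_{j\ne i}k_j$, then at most $m_i-2$ of the $m_i$ factors indexed by $i$ in \eqref{eq:F} can supply a $y$ variable. So $h_i^2$ divides $F$, and $c_S=0$. From now on the format is balanced.

\subsection{Two lemmas}

\begin{lemma}\label{lem:capacity}
$\lim_{B\to\infty}c_B^{1/B}=\kappa$.
\end{lemma}
\begin{proof}
This is a standard entropy computation. Since $c_1>0$ and $c_{B+B'}\ge c_Bc_{B'}$, the limit exists by Fekete's lemma. It is at most $\kappa$ by \eqref{eq:c1}.

Write $F=\sum_tf_th^t$ with all $f_t>0$. For a probability vector $q=(q_t)$, set $H(q):=\sum_tq_t\log(f_t/q_t)$. Suppose that $q$ is rational and $\sum_tq_tt=\one$. Along multiples $B$ of its common denominator,
\[
c_B\ge\frac{B!}{\prod_t(Bq_t)!}\prod_tf_t^{Bq_t}=e^{BH(q)-o(B)}.
\]
The vectors $q$ with mean $\one$ form a nonempty rational polytope. So the logarithm of the limit is at least the maximum of $H$ on this polytope. By the Gibbs variational formula and the minimax theorem,
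\[
\log\kappa=\inf_{u\in\bR^n}\max_q\Big\{H(q)+u\cdot\Big(\sum_tq_tt-\one\Big)\Big\}
=\max\Big\{H(q):\sum_tq_tt=\one\Big\}.
\]
The exchange is valid because the expression is affine in $u$, and is continuous and concave in $q$ on a compact simplex.
\end{proof}

Fix $B\ge1$. For $1\le b\le B$, $1\le i\le n$ and $0\le l\le k_i$, choose real affine forms $\lambda_{b,i,l,j}$ on $\bR^{k_j}$ for each $j\ne i$, and a real affine form $\mu_{b,i,l}$ on $\bR^B$. Put
\[
p_{b,i,l}(z_{-i}):=\prod_{j\ne i}\lambda_{b,i,l,j}(z_j).
\]
The \emph{model system}, in unknowns $z_{j,b}\in\bR^{k_j}$ and $u_i\in\bR^B$, is
\begin{equation}\label{eq:model}
p_{b,i,l}(z_{-i,b})\,\mu_{b,i,l}(u_i)=0\qquad\text{for all }b,i,l.
\end{equation}

\begin{lemma}\label{lem:model}
For generic forms, \eqref{eq:model} has $c_B$ real nonsingular solutions.
\end{lemma}
\begin{proof}
In each group of unknowns of size $d$, choose the forms so that any $d$ of them have independent linear parts and no $d+1$ have a common zero. Select one factor from each equation, so that every group is selected as many times as its size. There are $c_B$ such selections. Setting the selected factors to zero determines one real point. No other factor vanishes there, so different selections give different points. At such a point, each row of the Jacobian is a nonzero multiple of the linear part of the selected factor. Hence the Jacobian is invertible.
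\end{proof}

\subsection{Construction of the game}

Fix generic forms and an integer $L\ge1$. We will prove that
\begin{equation}\label{eq:lower}
\cN(S)\ge c_B^{\,L^n}\qquad\text{whenever}\qquad S\ge(B+1)(L^n+nL^{n-1})+1 .
\end{equation}
Taking $L$ as large as possible gives $\liminf_S\cN(S)^{1/S}\ge c_B^{1/(B+1)}$. The theorem then follows from Lemma~\ref{lem:capacity}.

\medskip
\noindent\textbf{States and actions.} Let $G:=\{1,\dots,L\}^n$. For each $i$, let $G_i$ be the set of integer points with $x_i=L+1$ and $1\le x_j\le L$ for $j\ne i$. There is a state $(x,b)$ for each $x\in G\cup G_1\cup\dots\cup G_n$ and each $0\le b\le B$. The remaining states are called \emph{idle}, and we fix one of them, $o$.

Choose each simplex $Z_j$ so that its interior contains $0$ and all components $z_{j,b}$ of the solutions in Lemma~\ref{lem:model}.

Choose a permutation $\tau$ of $\{(i,l):1\le l\le k_i\}$ that sends every pair to a pair of a different agent. To obtain one, list the pairs around a cycle, agent by agent, and shift by $\max_ik_i$. This works because the format is balanced. If $\tau(i,l)=(j,l')$, write $\tilde z_i^{\,l}:=z_j^{l'}$. The $\tilde z_i^{\,l}$ list each coordinate of $z$ once, and $\tilde z_i^{\,l}$ depends only on $z_{-i}$. For a parameter $\Lambda>1$, define
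\[
R_i(z):=\sum_{l=1}^{k_i}z_i^l\tilde z_i^{\,l},\qquad
R_i^x(z):=\Lambda^{x_i+1}\tilde z_i^{\,1}+\sum_{l=2}^{k_i}z_i^l\tilde z_i^{\,l}.
\]

\noindent\textbf{Transitions and rewards.} Let $e_i$ be the $i$th unit vector. Let $\mu_{b,i,l}^{b'}$ be the coefficient of the $b'$th variable in $\mu_{b,i,l}$ for $1\le b'\le B$, and put $\mu_{b,i,l}^0:=0$. The constants $C,\varepsilon>0$ are fixed below. At every state, all probability not assigned in the following list goes to $o$.

\begin{enumerate}[label=(\alph*)]
\item \emph{Working states} $s=(x,b)$, with $x\in G$ and $b\ge1$. For every $i$ and $0\le b'\le B$,
\begin{align*}
P\big((x+e_i,b')\,|\,s,z\big)&=\varepsilon\Big(C+\sum_{l=0}^{k_i}z_i^l\,p_{b,i,l}(z_{-i})\,\mu_{b,i,l}^{b'}\Big),\\
r_i(s,z)&=\gamma\varepsilon\Lambda^{x_i+1}\sum_{l=0}^{k_i}z_i^l\,p_{b,i,l}(z_{-i})\,\mu_{b,i,l}(0).
\end{align*}
\item \emph{Centering states} $s=(x,0)$, with $x\in G$. For every $i$ and $0\le b'\le B$,
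\[
P\big((x+e_i,b')\,|\,s,z\big)=\varepsilon(C+z_i^1),\qquad r_i(s,z)=R_i^x(z).
\]
\item \emph{Return states} $s=(x,b)$, with $x\in G_i$. Put $\bar s:=(x-Le_i,b)$, and
\[
P(\bar s\,|\,s,z)=\varepsilon(C+z_i^1),\qquad r_i(s,z)=R_i^x(z),\qquad r_j(s,z)=R_j(z)\ \ (j\ne i).
\]
\item \emph{Idle states.} Here $r_i(s,z)=R_i(z)$ for every $i$.
\end{enumerate}

All these functions are multi-affine. Choose $C$ larger than the absolute value on $Z$ of every term added to it above. Then choose $\varepsilon\le1/(2Cn(B+1))$. This makes $P$ a valid transition kernel, and it does not depend on $\Lambda$.

\subsection{Counting its equilibria}

At idle states, \eqref{eq:system} reads $\tilde z_{i,s}^{\,l}=0$ and $\gamma V_i(o)-V_i(s)=0$. This is an invertible linear system in the unknowns of the idle states alone. We may therefore set those unknowns to zero and discard these equations.

At the other states, substitute
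\[
V_i(x,b)=\Lambda^{x_i}v_i(x,b).
\]
For $x\in G$ write
\[
u_i(x):=\big(v_i(x+e_i,b')\big)_{b'=1}^B,\qquad\Sigma_i(x):=\sum_{b'=0}^Bv_i(x+e_i,b').
\]
For $x\in G$, the values of agent $i$ at $x+e_i$ carry the factor $\Lambda^{x_i+1}$. Its values at $x$, and at $x+e_j$ for $j\ne i$, carry only $\Lambda^{x_i}$.

We now divide each equation of \eqref{eq:system} by a positive constant. Below, $O(\Lambda^{-1})$ stands for $\Lambda^{-1}$ times a polynomial in $(z,v,\Lambda^{-1})$.

At a working state $s=(x,b)$, division by $\gamma\varepsilon\Lambda^{x_i+1}$ gives
\begin{equation}\label{eq:work}
p_{b,i,l}(z_{-i,s})\,\mu_{b,i,l}(u_i(x))+\one\{l=0\}\,C\,\Sigma_i(x)+O(\Lambda^{-1})=0 .
\end{equation}
At a centering state $s=(x,0)$, the equations of agent $i$ for $l=0$, $l=1$ and $l\ge2$ become, respectively,
\begin{equation}\label{eq:center}
\tilde z_{i,s}^{\,1}+\gamma\varepsilon C\,\Sigma_i(x)+O(\Lambda^{-1})=0,\qquad\Sigma_i(x)=0,\qquad\tilde z_{i,s}^{\,l}=0 .
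\end{equation}
At a return state $s=(x,b)$ with $x\in G_i$, the equations of agent $i$ for $l=0$, $l=1$ and $l\ge2$ become
\begin{equation}\label{eq:return-i}
\tilde z_{i,s}^{\,1}+O(\Lambda^{-1})=0,\qquad v_i(\bar s)=0,\qquad\tilde z_{i,s}^{\,l}=0 .
\end{equation}
At the same state, the equations of an agent $j\ne i$ for $l=0$ and $l\ge1$ become
\begin{equation}\label{eq:return-j}
\gamma\varepsilon(C+z_{i,s}^1)\,v_j(\bar s)-v_j(s)=0,\qquad\tilde z_{j,s}^{\,l}=0 .
\end{equation}

Set $\Lambda^{-1}=0$, and use $\Sigma_i(x)$ as an unknown in place of $v_i(x+e_i,0)$. The resulting system is block triangular, and can be solved in four steps.
\begin{enumerate}
\item The middle equations of \eqref{eq:center} and \eqref{eq:return-i} give $\Sigma_i(x)=0$ for all $x\in G$, and $v_i(x,b)=0$ for all $x\in G$ with $x_i=1$.
\item The equations containing $\tilde z$ in \eqref{eq:center}--\eqref{eq:return-j} give $z_s=0$ at all centering and return states.
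\item For each $x\in G$, the equations \eqref{eq:work} become a copy of the model system, in the unknowns $z_{(x,1)},\dots,z_{(x,B)}$ and $u_1(x),\dots,u_n(x)$. Different $x$ have disjoint sets of unknowns.
\item The first equation of \eqref{eq:return-j} gives $v_j(x,b)$ for $x\in G_i$ and $j\ne i$, in terms of values already found.
\end{enumerate}
The points $x+e_i$ with $x\in G$ are exactly the points of $G_i$ together with the points of $G$ whose $i$th coordinate is at least $2$. So each unknown and each equation occurs in exactly one step. In steps 1, 2 and 4, the diagonal blocks of the Jacobian are signed permutation matrices. By Lemma~\ref{lem:model}, the system at $\Lambda^{-1}=0$ therefore has $c_B^{\,L^n}$ real nonsingular solutions. At each of them, every $z_{j,s}$ is interior to $Z_j$.

By the implicit function theorem, these solutions persist for large finite $\Lambda$, and they remain distinct, nonsingular and interior. By Lemma~\ref{lem:system} they are regular fully mixed NEs. The policies are distinct because a policy determines its values. This proves \eqref{eq:lower}. \qed

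\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Let $k=m-1$. For two agents, \eqref{eq:system} splits into two square systems with disjoint unknowns. The equations of agent $i$ involve only $V_i$ and the policy of the other agent $j$. We show that each system has at most $m^S-(m-1)^S$ nonsingular solutions, and then give a game in which both attain this number.

\subsection{The upper bound}

Write $V=V_i$ and $\hat z_s=(1,z_{j,s})\in\bR^m$. The equations at $s$ have the form $A_s(V)\hat z_s=0$, where $A_s(V)$ is an $m\times m$ matrix with entries affine in $V$. Put $f_s(V):=\det A_s(V)$.

Consider a nonsingular solution. The kernel of $A_s(V)$ contains no nonzero vector with initial entry zero, since such a vector would give a kernel vector of the Jacobian. So this kernel is spanned by $\hat z_s$, and $V$ determines the solution.

Next, $V$ is a nonsingular solution of $f_1=\dots=f_S=0$. Let $\ell_s$ span the left kernel of $A_s(V)$. By Jacobi's formula, $df_s(\dot V)$ is a nonzero multiple of $\ell_s^\top dA_s(\dot V)\hat z_s$. If this vanishes for all $s$, then each $dA_s(\dot V)\hat z_s$ lies in the range of $A_s(V)$. Hence there are vectors $\dot z_s$ with
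\[
A_s(V)(0,\dot z_s)+dA_s(\dot V)\hat z_s=0,
\]
and nonsingularity of the original solution forces $\dot V=0$.

Use the coordinates $V=c\one+(u,0)$ with $u\in\bC^{S-1}$. Since transition probabilities sum to one, $c$ enters \eqref{eq:residual} only through the term $-(1-\gamma)c$. It thus occurs in just one entry of $A_s(V)$. The exponents of each $f_s$ therefore lie in the polytope
\[
Q:=\Big\{\nu\in\bR_{\ge0}^S:\ \textstyle\sum_a\nu_a\le m,\ \nu_c\le1\Big\},\qquad S!\operatorname{vol}(Q)=m^S-(m-1)^S .
\]
A generic translation of $(u,c)$ preserves this property and moves the finitely many nonsingular solutions into $(\bC\setminus\{0\})^S$. By the Kushnirenko--Bernstein theorem \cite{Bernstein}, a system of $S$ polynomials with exponents in $Q$ has at most $S!\operatorname{vol}(Q)$ isolated solutions there.

\subsection{A game attaining the bound}

Let $\cS=\mathbb Z/S\mathbb Z$. For $\{i,j\}=\{1,2\}$, define
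\begin{align*}
P(s'|s,z)&=\frac1S+\varepsilon\big(\one\{s'=s\}-\one\{s'=s+1\}\big)\sum_{l=1}^kz_1^lz_2^l,\\
r_i(s,z)&=\sum_{l=1}^kz_j^l-\gamma\varepsilon\sum_{l=1}^kz_i^l\,(1+l\,z_j^l).
\end{align*}
Make the invertible change of variables $U_s:=V_i(s)-\frac\gamma S\sum_{s'}V_i(s')$, and put $w_s:=U_s-U_{s+1}$. The equations of agent $i$ become
\[
(w_s-l)\,z_{j,s}^l=1\quad(1\le l\le k),\qquad U_s=\sum_{l=1}^kz_{j,s}^l .
\]
They do not involve $\varepsilon$. Eliminating $z$ leaves
\begin{equation}\label{eq:cycle}
U_{s+1}=g(w_s)-w_s,\qquad g(w):=\sum_{l=1}^k\frac1{w-l}.
\end{equation}

The poles of $g$ cut $\bR$ into $m$ open intervals $I_0=(-\infty,1),I_1,\dots,I_k=(k,\infty)$. On each $I_b$, the function $g(w)-w$ has derivative below $-1$ and maps onto $\bR$. Let $\omega_b:\bR\to I_b$ be its inverse, and set
\[
\psi_b(U):=U+\omega_b(U)=g(\omega_b(U)),\qquad\text{so that}\quad 0<\psi_b'<1.
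\]
Fix a word $(b_1,\dots,b_S)\in\{0,\dots,k\}^S$. The solutions of \eqref{eq:cycle} with $w_s\in I_{b_s}$ for all $s$ are the solutions of $U_s=\psi_{b_s}(U_{s+1})$. They correspond to the fixed points of $\Psi:=\psi_{b_1}\circ\dots\circ\psi_{b_S}$. They are nonsingular, since the Jacobian determinant of the latter system is $1-\prod_s\psi_{b_s}'>0$.

Suppose that the word contains the letter $0$. Since $g<0$ on $I_0$, we have $\psi_0<0$. All $\psi_b$ are increasing, so $\Psi$ is bounded above, and $\Psi(U)<U$ for large $U$. As $U\to-\infty$, each $\omega_b(U)$ tends to the right endpoint of $I_b$, which is at least $1$. So some $U_*$ has $\psi_b(U_*)>U_*$ for every $b$, and then $\Psi(U_*)>U_*$. Hence $\Psi$ has a fixed point.

There are $m^S-(m-1)^S$ words containing $0$, and they give distinct solutions. Choose $Z_1=Z_2$ to contain all the resulting points $z_{j,s}$ in its interior. For every sufficiently small $\varepsilon>0$, $P$ is then a transition kernel. Each pair of solutions, one for each agent, is a regular fully mixed NE by Lemma~\ref{lem:system}. \qed

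\section{Proof of Theorem \ref{thm:mpg-upper}}\label{app:mpg-upper}

Let $\cT$ be the space of complex multi-affine functions of $z$. We use the following facts from \cite[Chapter 14]{GKZ}. In a balanced format, the hyperdeterminant is an irreducible polynomial on $\cT$ that vanishes at every function with a critical zero. Its degree is the coefficient of $y^k$ in $W(y)^{-2}$. Here $W(y):=1-\sum_{j=2}^n(j-1)\,\mathrm e_j(y)$, and $\mathrm e_j$ is the $j$th elementary symmetric polynomial.

\medskip
\noindent\textbf{Step 1: the degree is $\Delta$, and $\Delta<\kappa$.} MacMahon's master theorem, applied to the matrix with zero diagonal and all other entries one, gives $\sum_lD(l)y^l=W(y)^{-1}$. Squaring shows that the degree is $\Delta$.

The polynomials defining $D(l)$ and $D(k-l)$ have nonnegative coefficients, and their product is the polynomial defining $D(k)$. So $D(l)D(k-l)\le D(k)$. The sum defining $\Delta$ has $m_1\cdots m_n$ terms, and the term $l=(1,0,\dots,0)$ is zero. By \eqref{eq:c1}, $\Delta<m_1\cdots m_nD\le\kappa$.

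\medskip
\noindent\textbf{Step 2: smooth points.} Let $Y\subset\cT$ be the zero set of the hyperdeterminant. We claim that a smooth point $T$ of $Y$ has at most one nondegenerate critical zero. Let $p$ be one. Every $T'$ near $T$ has a unique critical point near $p$. The critical value is holomorphic in $T'$, and its differential at $T$ is $\dot T\mapsto\dot T(p)$. The zero set of the critical value is thus a smooth hypersurface through $T$ contained in $Y$. So the tangent space of $Y$ at $T$ is $\{\dot T:\dot T(p)=0\}$, and this determines $p$.

\medskip
\noindent\textbf{Step 3: the count.} Consider the square system
\begin{equation}\label{eq:critical}
T_s^V(z_s)=0,\qquad\nabla T_s^V(z_s)=0,\qquad s\in\cS .
\end{equation}
At a solution, its Jacobian is block triangular, with diagonal blocks $\gamma P^\theta-I$ and $\nabla^2T_s^V(z_s)$. Suppose the MPG has $R$ regular fully mixed NEs. By Lemma~\ref{lem:mpg} and the implicit function theorem, for every complex $\phi'$ close to $\phi$, the system \eqref{eq:critical} has $R$ distinct solutions with invertible Hessians.

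As $V$ ranges over $\bC^{\cS}$, the tuple $(T_s^V)_s$ ranges over $\phi'+\mathcal L$, for a fixed linear subspace $\mathcal L\subset\cT^S$. The parameterization is injective because $\gamma<1$, so $\dim\mathcal L=S$. The variety $Y^S$ has the same dimension as $\cT^S/\mathcal L$. Its tuples with a component in the singular locus of $Y$ form a subvariety of smaller dimension. Hence, for generic $\phi'$, the intersection $(\phi'+\mathcal L)\cap Y^S$ is finite and avoids that subvariety. By B\'ezout's theorem it has at most $\Delta^S$ points. By Step 2, each of these accounts for at most one of the $R$ solutions. Thus $R\le\Delta^S$. \qed

\section{Proof of Proposition \ref{prop:more}}\label{app:more}

Here $k=(M-1,1,M-2)$. In the definition of $D$, all factors of agents $2$ and $3$ must supply $y_1$. So $D$ is the coefficient of $y_2y_3^{M-2}$ in $(y_2+y_3)^{M-1}$, which is $M-1$.

Let $t_1,\dots,t_M$ be equally spaced from $-1$ to $1$, and let $c:=t/\|t\|_2^2$. Then $\sum_\beta c_\beta=0$ and $\sum_\beta t_\beta c_\beta=1$. Also $|c_\beta|\le3/M$, since $\|t\|_2^2\ge M/3$. As affine coordinates for the three agents, use
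\[
x\in\Big\{x\in\bR^M:\sum_\beta x_\beta=1\Big\},\qquad y\in\bR,\qquad
w\in\Big\{w\in\bR^M:\sum_\beta w_\beta=1,\ \sum_\beta t_\beta w_\beta=0\Big\}.
\]
For $v\in\bR$, define the multi-affine function
\[
f_v(x,y,w):=y-v+\sum_\beta x_\beta(t_\beta-y)(w_\beta+c_\beta v).
\]
Then $f_v=f_0-vK$, where $K:=1-\sum_\beta x_\beta c_\beta(t_\beta-y)$.

\medskip
\noindent\textbf{Step 1: $M$ nondegenerate critical zeros.} Fix $\alpha\in\{1,\dots,M\}$. Take $v=t_\alpha$ and $p_\alpha:=(e_\alpha,\ t_\alpha,\ e_\alpha-t_\alpha c)$. At this point $w+cv=e_\alpha$, and substitution shows that $f_v$ and all its partial derivatives vanish.

The $x$--$x$ block of the Hessian is zero and has size $M-1$, which is half of the total dimension. So it suffices to show that the block coupling $x$ with $(y,w)$ is injective. A tangent vector $(\dot y,\dot w)$ is in its kernel exactly when
\[
(t_\beta-t_\alpha)\dot w_\beta-\one\{\beta=\alpha\}\,\dot y
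\]
equals a constant $\eta$ independent of $\beta$. Summing over $\beta\ne\alpha$ and using $\sum_\beta\dot w_\beta=\sum_\beta t_\beta\dot w_\beta=0$ gives $(M-1)\eta=0$. Hence $\dot y=0$ and $\dot w_\beta=0$ for $\beta\ne\alpha$, and then $\dot w_\alpha=0$ as well.

\medskip
\noindent\textbf{Step 2: the game.} Let $Z_1$ have the vertices $2e_\beta-\one/M$, and let $Z_2=[-2,2]$. Let $Z_3$ be any simplex in the $w$-space with all the points $e_\alpha-t_\alpha c$ in its interior. Every $p_\alpha$ is then interior to $Z$.

On $Z$ we have $\|x\|_1\le3$ and $|t_\beta-y|\le3$, so $|K-1|\le27/M\le\gamma/2$. With $\lambda:=1-\gamma/2$, it follows that $1-\gamma\le\lambda K\le1$ on $Z$.

Take one absorbing state $o$ with common reward $f_{t_1}$. At each of the other $S-1$ states, the common reward is $\lambda f_0$. The game stays at such a state with probability $(1-\lambda K)/\gamma\in[0,1]$, and otherwise moves to $o$. If $V(o)=0$, then
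\[
T_o^V=f_{t_1},\qquad T_s^V=\lambda f_{V(s)}\quad(s\ne o).
\]
Play $p_1$ at $o$. At each other state $s$, choose any index $\alpha(s)$, play $p_{\alpha(s)}$, and set $V(s)=t_{\alpha(s)}$. By Step 1 and Lemma~\ref{lem:mpg}, all $M^{S-1}$ of these policies are regular fully mixed NEs. \qed

\end{document}
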